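\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Ridge Bandits with Changing Directions Are Harder than Linear Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study bandit convex optimization in $d$ dimensions when each loss is a \emph{ridge function}, $f_t(x)=g_t(\ip{a_t,x})$, whose direction $a_t$ is hidden from the learner. If the direction is the same in all $T$ rounds, regret\footnote{$\widetilde O$ suppresses factors polylogarithmic in $d$ and $T$.} $\widetilde O(d\sqrt T)$ is attainable, as it is for linear losses. Lattimore \cite{Lat21} asked whether this survives when the direction changes over time. We show that it does not, in two settings. In the first, the adversary is oblivious. We prove that the regret on the Euclidean ball is $\Omega(d^{4/3}\sqrt T)$, even if the losses are i.i.d.\ and each is a constant plus the absolute value of an affine function. In the second, the adversary may react to past actions. We prove that the regret is $\Omega(d^{3/2}\sqrt T)$ on \emph{every} convex body, even if each loss is a constant plus a single hinge. This is the order of the best upper bound known for arbitrary convex losses. Both results hold with exact feedback, for all horizons above a polynomial in $d$, and lose no logarithmic factors.
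\end{abstract}

\section{Introduction}

In bandit convex optimization, a learner repeatedly picks a point of a convex body and sees only the value of an unknown convex loss at that point. The regret grows as $\sqrt T$ up to logarithms, and the main question is how it depends on the dimension $d$. For linear losses the dependence is linear. For general convex losses it is now known to be superlinear \cite{RH26}. It is therefore natural to ask which nonlinear losses are as easy as linear ones.

Ridge functions are the first candidate. Like a linear function, a ridge function varies in only one direction. Lattimore \cite{Lat21} proved a regret bound of $\widetilde O(d\sqrt T)$ for losses $g_t(\ip{a,x})$, where the convex links $g_t$ are adversarial and the unknown direction $a$ is fixed. This model does not contain adversarial linear bandits, where the direction changes in every round, and he posed the removal of the restriction as an open question. His paper also records that an earlier version had claimed its main tool for changing directions. The claim was withdrawn because an average of ridge functions need not be a ridge function, and its truth was left open.

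We show that the obstacle is real. Nonlinear links alone, or changing directions alone, allow regret $\widetilde O(d\sqrt T)$. Together they force a higher power of $d$.

\subsection{Our Contributions}

\textbf{1. A Negative Answer for Oblivious Adversaries.} In the model of \cite{Lat21}, with the direction allowed to change, we prove a lower bound of $\Omega(d^{4/3}\sqrt T)$ (Theorem~\ref{thm:obl}). We write a version of the hidden tube of Rajaraman and Han \cite{RH26} as the Euclidean norm of an affine map. Such a norm is an average of ridge functions, and the adversary plays one of them at random in each round.

\vspace{2mm}
\noindent\textbf{2. The Exponent $3/2$ for Adaptive Adversaries, on Every Convex Body.} If the adversary sees past actions, the lower bound rises to $\Omega(d^{3/2}\sqrt T)$ whatever the action set (Theorem~\ref{thm:ada}). As far as we know, the previous lower bound for ridge losses was the linear bandit bound, of order $d\sqrt T$ up to logarithms. The largest published exponent we know for unrestricted convex losses is $4/3$.

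\vspace{2mm}
\noindent\textbf{3. Hiding a Valley in an Average of Hinges.} The second bound rests on a random hinge that always vanishes on a prescribed segment, although its mean is almost exactly a round paraboloid in all typical directions (Lemma~\ref{lem:wall}). The adversary runs this segment from the posterior mean of a hidden target to the target itself. It successively refines the posterior so that, whichever direction the learner tries, that direction is typical.

\paragraph{Motivating Example:}
A provider deploys a linear predictor $x$ to a stream of clients. Client $t$ holds private features $a_t$ and a label $b_t$, and reports only a cost $c_t+|\ip{a_t,x}-b_t|$, where $c_t$ is unrelated to the predictor. Each cost is a ridge function, and its direction differs from client to client. Theorem~\ref{thm:obl} says that tuning $x$ from these reports is harder, by a power of the dimension, than a linear bandit problem, even when the clients are i.i.d.

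\section{Related Work}

Bandit convex optimization goes back to \cite{Kle04,FKM05}. For linear losses the worst-case regret is of order $d\sqrt T$ up to logarithms \cite{DHK08,BCK12}. For adversarial convex losses, Bubeck and Eldan \cite{BE15} obtained $\widetilde O(\mathrm{poly}(d)\sqrt T)$. The exponent of $d$ was lowered to $5/2$ in \cite{Lat20}, and recently to $3/2$ by Bakhtiari, Jamieson, Lattimore and Ratliff \cite{BJLR26}. In the stochastic setting the exponent $3/2$ was obtained in \cite{FHLM24}. We quote upper bounds only for comparison, and our proofs use none of them.

Ridge losses with a fixed hidden direction are the subject of \cite{Lat21}. Saha, Natarajan, Netrapalli and Jain \cite{SNNJ21} let the one-dimensional feature change over time, but reveal it to the learner. In our problem the feature both changes and is hidden.

The closest work on lower bounds is that of Rajaraman and Han \cite{RH26}. They hide information about the minimizer inside a tube around the graph of an unknown matrix. This line of work gives $\Omega(d^{4/3}\sqrt T)$ for general stochastic convex losses \cite{RH26,HG26}. The tube, the exponent $4/3$, and the plan of tracking Fisher information about the tube and the target all come from there. Those losses vary in many directions at once. What Section~\ref{sec:obl} adds is an instance that can be played one direction at a time, with a full proof for that instance.

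Bakhtiari, Lattimore and Szepesv\'ari \cite{BLS25} showed that the standard information ratio analysis cannot beat $d^{3/2}\sqrt T$ for general convex losses. Theirs is a limit on a method of proof, whereas Section~\ref{sec:ada} bounds the regret of every algorithm, using ridge losses only. Our refinement step makes a distribution regular by conditioning on a little information, and charges that information to the drop in variance. This principle is known from other areas \cite{RT12,Eld20}.

\section{Changing Directions with an Oblivious Adversary}
\label{sec:obl}

\subsection{Problem Formulation}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the unit ball of $\R^d$, and $(t)_+=\max\{t,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural.

Let $\K\subset\R^d$ be a convex body, translated and scaled so that $\B\subset\K$. A \emph{ridge loss} is a $1$-Lipschitz function $f:\K\to[0,1]$ of the form $f(x)=g(\ip{a,x})$ with $g$ convex. In round $t=1,\dots,T$, the adversary picks a ridge loss $f_t$. The learner picks $X_t\in\K$ and observes only $Y_t=f_t(X_t)$. Both may randomize. The regret is
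\[
R(T)=\max_{x\in\K}\ \E\sum_{t=1}^T\big(f_t(X_t)-f_t(x)\big).
\]
An \emph{oblivious} adversary fixes all losses in advance. This is the model of \cite{Lat21} without the requirement of a common direction. An \emph{adaptive} adversary may let $f_t$ depend on $X_1,\dots,X_{t-1}$, but not on $X_t$.

Each of our adversaries first draws a parameter from a prior, and this parameter determines a comparator. We bound from below the regret against that comparator, averaged over the prior, which we denote by $\bar R$. Some value of the parameter then gives $R(T)\ge\bar R$. Neither construction depends on the learner's policy. We may therefore condition on the learner's random seed and assume that the learner is deterministic.

Two ingredients are shared by the constructions. The first is the density $q(t)\propto\sin^4(2\pi t)$ on $[0,1/2]$, extended by zero. It is twice continuously differentiable on $\R$, and $\iota:=\int (q')^2/q$ is finite. The second is the uniform distribution $\mathsf S_n$ on the sphere of radius $\sqrt n$ in $\R^n$. If $w\sim\mathsf S_n$ has first coordinate $w^{(1)}$, then $\ip{w,x}$ has the law of $\|x\|w^{(1)}$. The second moment of $w^{(1)}$ is $1$ and the fourth is at most $3$. H\"older's inequality then gives
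\begin{equation}\label{eq:sphere}
\E|w^{(1)}|\ge 1/\sqrt3 .
\end{equation}

\subsection{The {\ttfamily Sliced-Tube} Adversary}

Let $\K=\B$ and $m=\lfloor d/2\rfloor$. Write an action as $(x,x')\in\R^m\times\R^m$, ignoring the last coordinate if $d$ is odd. The parameter is $\omega=(W,u)$, where $W\in\R^{m\times m}$ has $\|W\|_{\rm op}\le1$ and $u\in\R^m$ has $\|u\|\le1/2$. Set
\begin{equation}\label{eq:scales}
\varepsilon=d^{4/3}/\sqrt T,\qquad V=d^{5/3}/\sqrt T ,
\end{equation}
and define an affine map into $\R^{2m+1}$ and its norm by
\[
A_\omega(x,x')=\big(V(Wx-x'),\ \varepsilon x,\ \varepsilon(1-\ip{u,x})\big),\qquad F_\omega=\|A_\omega\| .
\]
The first block penalizes actions away from the tube $x'=Wx$. It also masks $u$: when this block is large, the norm barely responds to the last coordinate.

\begin{algorithm}[ht]
\caption{{\ttfamily Sliced-Tube}}\label{alg:obl}
\begin{algorithmic}[1]
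\STATE Draw $\omega=(W,u)$ from the prior of Section~\ref{sec:prior}.
\FOR{$t=1,\dots,T$}
\STATE Draw $w_t\sim\mathsf S_{2m+1}$ and $\eta_t\sim q$, independently of everything else.
\STATE Play $f_t(\cdot)=\eta_t+|\ip{w_t,A_\omega(\cdot)}|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\varepsilon\le V$, we have on $\B$
\begin{equation}\label{eq:Frange}
\varepsilon/2\le F_\omega\le 3V,
\end{equation}
and $A_\omega$ is $3V$-Lipschitz. If $T\ge72d^{13/3}$, then $3V\sqrt{2m+1}\le1/2$, so each $f_t$ is a ridge loss.

\subsection{Construction of the Prior}
\label{sec:prior}

We need a prior with bounded support and small Fisher information. Let $\chi(t)=\min\{1,(2-2t)_+\}$ and $\sigma^2=1/(64m)$. Take $W$ and $u$ independent. The density of $W$ is proportional to $\chi(\|W\|_{\rm op})^2$ times the density of i.i.d.\ $N(0,\sigma^2)$ entries. The density of $u$ is proportional to $\chi(2\|u\|)^2$ times the $N(0,\sigma^2I)$ density. The joint density $p_0$ is Lipschitz and has the required support.

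Under the unweighted Gaussian laws, $\E\|W\|_{\rm op}\le2\sigma\sqrt m=1/4$ and $\E\|u\|\le1/8$. By Markov's inequality both normalizing constants are at least $1/2$. Differentiating the densities gives
\begin{equation}\label{eq:prior}
\int\frac{\|\nabla_Wp_0\|_{\rm F}^2}{p_0}\le 2\Big(32+\frac{2m^2}{\sigma^2}\Big)\le Cm^3,\qquad
\int\frac{\|\nabla_up_0\|^2}{p_0}\le 2\Big(128+\frac{2m}{\sigma^2}\Big)\le Cm^2 .
\end{equation}

\subsection{Regret Forced by Algorithm~\ref{alg:obl}}

Let $\cH_t$ be the history of the first $t$ rounds. The next lemma says that $u$ stays uncertain until the learner has either paid a large total loss or played for a long time.

\begin{lemma}\label{lem:var}
Let $d\ge8$ and $T\ge72d^{13/3}$. Against Algorithm~\ref{alg:obl}, for every $0\le t\le T$,
\[
\E\tr\Cov(u\mid\cH_t)\ \ge\ \exp\Big(-C\Big[1+\frac{V}{d^3}\sum_{s=1}^t\E F_\omega(X_s)+\frac{t\,\varepsilon^4}{d^2V^2}\Big]\Big).
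\]
\end{lemma}

\begin{theorem}\label{thm:obl}
Let $d\ge8$, $\K=\B$ and $T\ge72d^{13/3}$. For every learner there is a distribution over ridge losses of the form $\eta+|\ip{a,x}-b|$ such that i.i.d.\ losses from this distribution give
\[
R(T)\ge c\,d^{4/3}\sqrt T .
\]
By averaging, the same bound holds for some deterministic sequence of such losses.
\end{theorem}

\begin{remark}
(Answer to the open question) Take $T=\lceil72d^{13/3}\rceil$ and let $d$ grow. Theorem~\ref{thm:obl} rules out any guarantee of the form $d\sqrt T\,\mathrm{polylog}(dT)$ for changing directions.
\end{remark}

\begin{remark}
(The withdrawn claim) Section~3 of \cite{Lat21} converts an information ratio bound into a regret bound, and asks whether the conversion holds for changing directions. It does not. Combined with the ratio bound proved in that paper, it would give regret $\widetilde O(d\sqrt T)$.
\end{remark}

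\section{Changing Directions with an Adaptive Adversary}
\label{sec:ada}

Now $\K$ is arbitrary. By John's theorem we may choose affine coordinates in which $\B\subset\K\subset d\,\B$, and we work in these coordinates. Only the Lipschitz condition depends on the coordinates, and we check it in the original ones below. The parameter is a target $\theta$, uniform on $\B$, which is also the comparator.

\subsection{The {\ttfamily Recentered-Hinge} Adversary}

The adversary keeps a \emph{transcript}, consisting of the learner's actions and observations together with the answers to some yes/no questions about $\theta$. The learner need not be shown the answers. Let $\nu$ be the conditional law of $\theta$ given the transcript, and let $\mu$ be its mean. Bayes' rule determines $\nu$ without reference to the learner's policy. Put
\[
r_0=e^{-8},\qquad p_*=d^{-10},\qquad L=6d^{3/2},\qquad \kappa=d^{5/2}/\sqrt T .
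\]

\paragraph{Refinement.}
Fix an ordered countable dense set of unit vectors. Before each round, the adversary asks the questions below, one at a time in a fixed order of priority, until none is admissible. It updates $\nu$ and $\mu$ after each answer.
\begin{itemize}
\item[(H)] ``Is $\ip{n,\theta-\mu}\ge\tau$?'', for $n$ in the dense set and rational $\tau>0$. This is admissible if the probability $p$ of ``yes'' under $\nu$ satisfies $p\ge\max\{p_*,e^{1-d\tau^2}\}$.
\item[(B)] ``Is $\|\theta-\mu\|\le r_0$?'' This is admissible if the probability of ``yes'' is at least $p_*$. On the answer ``yes'' the adversary \emph{stops}: it asks nothing more, and all later losses are zero.
\end{itemize}

\paragraph{The random hinge.}
Let $\delta=\theta-\mu$. Put $v=\delta/\|\delta\|$ if $\|\delta\|>r_0$, and $v=0$ otherwise. For $x\in\K$ write
\[
\xi=x-\mu,\qquad r=\|\xi\|\le 2d,\qquad s=\ip{v,\xi},\qquad \xi_\perp=\xi-sv,\qquad \rho=\|\xi_\perp\| ,
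\]
so that $r^2=\rho^2+s^2$. For $b>0$, let $\beta=\min\{b/2,1\}$, and let $\mathsf P_b$ be the law of
\begin{equation}\label{eq:twopoint}
\alpha=\begin{cases}\beta&\text{with probability }1/(1+\beta^2),\\ -1/\beta&\text{with probability }\beta^2/(1+\beta^2).\end{cases}
\end{equation}
Draw $w\sim\mathsf S_d$ and, independently, $b$ uniform on $[0,L]$. Given these, draw $\alpha\sim\mathsf P_b$ if $b\ge d^{-1/2}$, and set $\alpha=0$ otherwise. The hinge is
\[
H(x)=\big(\ip{w,\xi_\perp}+\alpha s-b\big)_+ .
\]
Since $|\alpha|\le2\sqrt d$, we have $|\ip{w,\xi_\perp}+\alpha s|\le L$ on $\K$.

The law \eqref{eq:twopoint} serves two purposes. Because $\alpha\le b/2$ and $\|\delta\|\le2$, the hinge vanishes on the whole segment from $\mu$ to $\theta$ whenever $v\ne0$. Because $\mathsf P_b$ has mean $0$ and variance $1$, like a coordinate of $w$, the direction $v$ resembles every other direction up to second order.

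Finally, let $Z$ be one of the three functions
\begin{equation}\label{eq:Z}
3L\,H(x),\qquad -\frac3d\ip{\delta,\xi},\qquad 3d^2\big(\ip{w,x}-\sqrt d\big)_+ ,
\end{equation}
each with probability $1/3$. The second makes $\theta$ slightly better than $\mu$. The third vanishes on $\B$ and penalizes distant actions.

\begin{algorithm}[ht]
\caption{{\ttfamily Recentered-Hinge}}\label{alg:ada}
\begin{algorithmic}[1]
\STATE Draw $\theta$ uniformly from $\B$, and let $\nu$ be the uniform law on $\B$.
\FOR{$t=1,\dots,T$}
\STATE Refine $\nu$ until no question is admissible. Once stopped, play $0$ in all remaining rounds.
\STATE With probability $1/2$, let $f_t$ be a constant drawn uniformly from $[0,1]$.
\STATE Otherwise draw a fresh $Z$ and an independent $\eta\sim q$, and let $f_t=1/4+\eta+\kappa Z$.
\STATE Observe $X_t$, append $(X_t,Y_t)$ to the transcript, and update $\nu$ and $\mu$.
\ENDFOR
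\end{algorithmic}
\end{algorithm}

On $\K$ we have $|Z|\le M:=108d^{7/2}$. If $T\ge d^{23}$, then $\kappa\le d^{-9}$, and so $\kappa M\le1/4$ for large $d$. Thus $f_t$ takes values in $[0,1]$. It can be written on $\K$ as a constant plus the positive part of an affine function, and that affine function varies by at most $2\kappa M\le1/2$ over $\K$. In the original coordinates $\K$ contains a unit ball, so $f_t$ is $1$-Lipschitz there. Hence $f_t$ is a ridge loss.

\subsection{Main Result}

We first state the sense in which the hinge hides its valley.

\begin{lemma}\label{lem:wall}
Let $d\ge14$, and fix $\theta,\mu\in\B$. For every $x\in\K$ with $\rho>0$ and $|s|\le\rho$,
\[
\Big|L\,\E H(x)-\frac{r^2}{4}\Big|\ \le\ C\,\frac{|s|^3+s^4}{\rho^2}+\frac{|s|}{d}.
\]
\end{lemma}

\begin{theorem}\label{thm:ada}
There are universal constants $c,d_0>0$ such that the following holds for all $d\ge d_0$, all convex bodies $\K\subset\R^d$ and all $T\ge d^{23}$. For every learner there is an adaptive adversary, playing only ridge losses of the form $\eta+(\ip{a,x}-b)_+$, for which
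\[
R(T)\ge c\,d^{3/2}\sqrt T .
\]
\end{theorem}

A ridge function depends on a single linear feature, so the theorem applies to larger classes too.

\begin{corollary}
The bound of Theorem~\ref{thm:ada} holds, for every $1\le k\le d$, when each loss is a convex function of at most $k$ hidden linear features that may change between rounds.
\end{corollary}

\begin{remark}
We have not optimized the threshold $d^{23}$. It is used only to keep the losses in $[0,1]$ and to make the law of an observation depend on $\theta$ essentially through its mean.
\end{remark}

\noindent\textbf{Discussion.}
The naive valley is $\rho^2/4=(r^2-s^2)/4$. It differs from a round paraboloid by a term of order $s^2$, which is $r^2/d$ for a typical action. Lemma~\ref{lem:wall} cancels this term and leaves one of order $r/d^{3/2}$ when $r\le\sqrt d$. The squared signal is then $d^{-3}$ times the cost $r^2$ of the action, so the learner gains nothing by exploring at a larger radius.

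The proof uses adaptivity to keep the valley anchored at the posterior mean. We do not know whether an oblivious adversary can achieve the same effect.

\section{Conclusion}

Ridge losses lose their linear bandit rate once the direction is allowed to change. An oblivious adversary can force regret of order $d^{4/3}\sqrt T$ on the ball. An adaptive one can force $d^{3/2}\sqrt T$ on every convex body. We have not determined the exact exponent for oblivious adversaries. By Theorem~\ref{thm:obl} and \cite{BJLR26}, it lies between $4/3$ and $3/2$.

\appendix
\section*{Appendix}
\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:obl}}

We assume Lemma~\ref{lem:var} here and prove it in the next subsection.

Let $x_u=u/(1+\|u\|^2)$. Completing the square gives
\[
F_\omega(x,x')^2=V^2\|Wx-x'\|^2+\varepsilon^2(x-x_u)^\top(I+uu^\top)(x-x_u)+\frac{\varepsilon^2}{1+\|u\|^2}.
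\]
So $F_\omega$ is minimized at $(x_u,Wx_u)\in\B$, which is our comparator. The minimum value $F_\omega^*$ is at most $\varepsilon$. Since $\|x-x_u\|\le3/2$,
\begin{equation}\label{eq:gap}
F_\omega(x,x')-F^*_\omega\ \ge\ \sqrt{(F_\omega^*)^2+\varepsilon^2\|x-x_u\|^2}-F^*_\omega\ \ge\ \frac\varepsilon3\|x-x_u\|^2 .
\end{equation}
The Jacobian of $u\mapsto x_u$ is symmetric, with eigenvalues $(1+\|u\|^2)^{-1}$ and $(1-\|u\|^2)(1+\|u\|^2)^{-2}$. Both are at least $12/25$ on the ball $\|u\|\le1/2$. Hence $\|x_u-x_{\tilde u}\|^2\ge\|u-\tilde u\|^2/5$ on that ball.

Apply this to two independent posterior samples $u,\tilde u$. The action $X_t=(x_t,x_t')$ is determined by $\cH_{t-1}$, so
\[
\E\big[\|x_t-x_u\|^2\mid\cH_{t-1}\big]\ge\tr\Cov(x_u\mid\cH_{t-1})\ge\tfrac15\tr\Cov(u\mid\cH_{t-1}).
\]
Together with \eqref{eq:sphere} and \eqref{eq:gap}, this gives
\begin{equation}\label{eq:bayes}
\bar R\ \ge\ \frac1{\sqrt3}\sum_{t=1}^T\E\big[F_\omega(X_t)-F_\omega^*\big]\ \ge\ \frac{\varepsilon}{15\sqrt3}\sum_{t=1}^T\E\tr\Cov(u\mid\cH_{t-1}).
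\end{equation}

If $\bar R\ge T\varepsilon=d^{4/3}\sqrt T$, we are done. Otherwise the first inequality in \eqref{eq:bayes} gives $\sum_t\E F_\omega(X_t)\le3T\varepsilon$. By \eqref{eq:scales}, $VT\varepsilon=d^3$ and $T\varepsilon^4=d^2V^2$. Lemma~\ref{lem:var} then bounds every term of the last sum in \eqref{eq:bayes} from below by $e^{-5C}$. Thus $\bar R\ge cT\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Given $\omega$ and $\cH_{t-1}$, the observation $Y_t$ has density $k(\cdot\mid F_\omega(X_t))$, where
\[
k(y\mid F)=\E\,q(y-\zeta F),\qquad \zeta=|w^{(1)}|,\quad w\sim\mathsf S_{2m+1}.
\]
The score $\partial_Fk/k$ has mean zero. By Cauchy--Schwarz, its second moment is at most $\iota\,\E\zeta^2=\iota$.

The posterior density $p_t$ of $\omega$ is proportional to $p_0(\omega)\prod_{s\le t}k(Y_s\mid F_\omega(X_s))$. It is Lipschitz and compactly supported, so integration by parts against it has no boundary terms. Its gradient vanishes almost everywhere on $\{p_t=0\}$. Write $\E_t=\E[\,\cdot\mid\cH_t]$, and define
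\[
S_t=\nabla_W\log p_t(\omega)\in\R^{m\times m},\quad \ell_t=\nabla_u\log p_t(\omega)\in\R^m,\quad J_t=\E_t[S_t^\top S_t],\quad N_t=\E_t[\ell_t\ell_t^\top].
\]
Both $J_t$ and $N_t$ are $m\times m$. They are integrable by \eqref{eq:prior} and Step~1 below. They are positive definite, because a compactly supported density cannot be constant along a direction.

In Steps~1--3 we fix $t$ and abbreviate $X_t=(x,x')$, $z=Wx-x'$ and $F=F_\omega(X_t)$.

\paragraph{Step 1: growth of the information matrices.}
We have
\[
\nabla_WF=V^2zx^\top/F,\qquad \nabla_uF=-\varepsilon^2(1-\ip{u,x})\,x/F .
\]
The increments $S_t-S_{t-1}$ and $\ell_t-\ell_{t-1}$ are these gradients multiplied by the score of $Y_t$. That score is centered given $(\omega,\cH_{t-1})$, so the cross terms vanish in expectation. Using $V\|z\|\le F$ and $|1-\ip{u,x}|\le3/2$, we get
\begin{equation}\label{eq:growth}
\E_{t-1}J_t\preceq J_{t-1}+\iota V^2xx^\top,\qquad
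\E_{t-1}N_t\preceq N_{t-1}+\tfrac94\iota\,\varepsilon^4\,\E_{t-1}[F^{-2}]\,xx^\top .
\end{equation}

\paragraph{Step 2: unexplored actions miss the tube.}
Let $\lambda=x^\top J_{t-1}^{-1}x$. We claim that
\begin{equation}\label{eq:hardy}
(m-2)^2\,V^2\lambda\ \E_{t-1}[F^{-2}]\le1 .
\end{equation}
The argument is the classical proof of Hardy's inequality. We may assume $x\neq0$. Put $a=J_{t-1}^{-1}x$ and $D=\|z\|^2+\varepsilon^2/(4V^2)$. The matrix-valued field $W\mapsto za^\top/D$ has divergence
\[
\ip{a,x}\Big(\frac mD-\frac{2\|z\|^2}{D^2}\Big)\ge\frac{(m-2)\lambda}{D}.
\]
Integrate by parts against $p_{t-1}$ and apply Cauchy--Schwarz. Since $\E_{t-1}\|S_{t-1}a\|^2=a^\top J_{t-1}a=\lambda$, we obtain
\[
(m-2)\lambda\,\E_{t-1}[D^{-1}]\le-\E_{t-1}\big[z^\top S_{t-1}a/D\big]\le\sqrt{\lambda\,\E_{t-1}[D^{-1}]} .
\]
As $F^2\ge V^2D$, this proves \eqref{eq:hardy}.

Now $m-2\ge m/2$. By Jensen's inequality and \eqref{eq:Frange}, $1/\E_{t-1}[F^{-2}]\le(\E_{t-1}F)^2\le3V\,\E_{t-1}F$. So \eqref{eq:hardy} has the two consequences
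\begin{equation}\label{eq:two}
V^2\lambda\le\frac{12V\,\E_{t-1}F}{m^2},\qquad \lambda\,\E_{t-1}[F^{-2}]\le\frac4{m^2V^2}.
\end{equation}

\paragraph{Step 3: a joint potential.}
Let $Q_t=J_t/m^2+N_t/m$ and $\Psi_t=\log\det Q_t$. Then $x^\top Q_{t-1}^{-1}x\le m^2\lambda$. By concavity of $\log\det$, followed by \eqref{eq:growth} and \eqref{eq:two},
\begin{align*}
\E_{t-1}\Psi_t-\Psi_{t-1}&\le\tr\big(Q_{t-1}^{-1}(\E_{t-1}Q_t-Q_{t-1})\big)\\
&\le\iota\Big(V^2\lambda+\tfrac94m\varepsilon^4\lambda\,\E_{t-1}[F^{-2}]\Big)
\le\iota\Big(\frac{12V\,\E_{t-1}F}{m^2}+\frac{9\varepsilon^4}{mV^2}\Big).
\end{align*}
By \eqref{eq:prior}, $\Psi_0\le m\log(\tr Q_0/m)\le Cm$. Summing over rounds and using $d\le3m$ gives
\begin{equation}\label{eq:psi}
\frac{\E\Psi_t}{m}\le C\Big[1+\frac{V}{d^3}\sum_{s=1}^t\E F_\omega(X_s)+\frac{t\varepsilon^4}{d^2V^2}\Big].
\end{equation}

\paragraph{Step 4: from the potential to the variance.}
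Integration by parts gives $\E_t[(u-\E_tu)\ell_t^\top]=-I$. The matrix Cauchy--Schwarz inequality then gives $\Cov(u\mid\cH_t)\succeq N_t^{-1}\succeq Q_t^{-1}/m$. By the AM--GM inequality,
\[
\tr\Cov(u\mid\cH_t)\ge e^{-\Psi_t/m}.
\]
In particular $\Psi_t\ge0$, so the expectations in Step~3 are well defined. Taking expectations and using Jensen's inequality and \eqref{eq:psi} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:wall}}

For $w\sim\mathsf S_d$, the density of $w^{(1)}$ is $\varphi(t)=c_d(1-t^2/d)_+^{(d-3)/2}$, with $c_d\le1$. For $d\ge14$ it is twice continuously differentiable, and differentiation shows that
\[
\varphi(t)\le1,\qquad|\varphi'(t)|\le C|t|e^{-t^2/8},\qquad|\varphi''(t)|\le Ce^{-t^2/8}.
\]
Let $h(t)=\E(\rho w^{(1)}-t)_+$. This function is $1$-Lipschitz, and $h''(t)=\varphi(t/\rho)/\rho$. By symmetry of $w^{(1)}$,
\begin{equation}\label{eq:exact}
\int_0^\infty\Big(h(b)+\frac{s^2}2h''(b)\Big)db=\frac{\rho^2}4+\frac{s^2}4=\frac{r^2}4 .
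\end{equation}
The hinge would vanish for any $b>L$, so $L\,\E H(x)=\int_0^\infty\E_\alpha h(b-\alpha s)\,db$. If $s=0$, the lemma follows from \eqref{eq:exact}. Assume from now on that $s\ne0$.

Under $\mathsf P_b$, direct calculation gives
\[
\E\alpha=0,\qquad\E\alpha^2=1,\qquad\E\alpha^3=\beta-1/\beta,\qquad\E\alpha^4\le\beta^{-2},\qquad\E|\alpha|\le b .
\]
For $b<d^{-1/2}$, replace $\alpha=0$ by $\alpha\sim\mathsf P_b$. This changes the integral by at most $\int_0^{d^{-1/2}}b|s|\,db\le|s|/d$. By \eqref{eq:exact}, it remains to bound $\int_0^\infty|E(b)|\,db$, where
\[
E(b)=\E_{\alpha\sim\mathsf P_b}h(b-\alpha s)-h(b)-\frac{s^2}2h''(b).
\]
Taylor's theorem at orders two and four gives, respectively,
\begin{align}
|E(b)|&\le Cs^2/\rho,\label{eq:t2}\\
|E(b)|&\le|\E\alpha^3|\,|s|^3\,|h'''(b)|+\E\alpha^4\,s^4\sup_{|t-b|\le|s|/\beta}|h''''(t)| .\label{eq:t4}
\end{align}
Let $b_1=|s|/\rho\le1$. We split the integral into three ranges.
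\begin{itemize}
\item On $(0,b_1]$, the bound \eqref{eq:t2} integrates to at most $C|s|^3/\rho^2$.
\item On $(b_1,2]$ we have $\beta=b/2$, and \eqref{eq:t4} gives
\[
|E(b)|\le C\frac{|s|^3}{\rho^3}e^{-b^2/(8\rho^2)}+C\frac{s^4}{b^2\rho^3}.
\]
The first term integrates to at most $C|s|^3/\rho^2$. The second integrates to at most $Cs^4/(b_1\rho^3)=C|s|^3/\rho^2$.
\item On $(2,\infty)$ we have $\beta=1$, so $\E\alpha^3=0$. Since $|s|\le\rho$, \eqref{eq:t4} gives $|E(b)|\le Cs^4\rho^{-3}\exp(-(b/\rho-1)_+^2/8)$. This integrates to at most $Cs^4/\rho^2$.
\end{itemize}
Adding the three contributions proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:ada}}

Throughout, $d\ge d_0$ for a sufficiently large universal $d_0$, and $T\ge d^{23}$. We first bound the information carried by the answers, and then the information carried by the observations.

List the entries of the transcript in the order they are produced. Each entry is either one answer or one action--observation pair. The transcript ends when the adversary stops or round $T$ is over, and we pad it with empty entries after that. Earlier entries determine the type of the next entry, and also the next question or action. By the \emph{information of an entry} we mean its mutual information with $\theta$ under the conditional law given the earlier entries. By the chain rule, the expected sum of these quantities is the mutual information between $\theta$ and the whole transcript.

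\begin{lemma}\label{lem:refine}
Almost surely, only finitely many questions are asked. The expected total information of the answers is at most $2d$. Whenever a refinement ends without stopping,
\begin{equation}\label{eq:moments}
\nu(\|\delta\|\le r_0)<p_*,\qquad \E_\nu|\ip{\delta,\xi}|^j\le C\big(\|\xi\|/\sqrt d\big)^j\quad\text{for all }\xi\in\R^d,\ 1\le j\le20 .
\end{equation}
\end{lemma}

\begin{proof}
An answer that is ``yes'' with probability $p$ has information at most its entropy, which is at most $p\log(e/p)$.

Consider a question of type (H), and let $\mu'$ be the posterior mean after the answer. On ``yes'' we have $\ip{n,\mu'-\mu}\ge\tau$. So the conditional expectation of $\|\mu'-\mu\|^2$ is at least $p\tau^2$. The posterior means form a martingale in $\B$, and their expected squared increments sum to at most $1$. Hence $\E\sum_{\rm(H)}p\tau^2\le1$.

Admissibility gives $\log(e/p)\le d\tau^2$. So these answers have expected total information at most $d$. It also gives $p\tau^2\ge p_*/d$, so their expected number is at most $d/p_*$.

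For questions of type (B), $\E\sum_{\rm(B)}p$ is the probability of stopping, which is at most $1$. Their expected number is therefore at most $1/p_*$. Their expected total information is at most $\log(e/p_*)\le d$.

Suppose that no question is admissible. The first claim in \eqref{eq:moments} is immediate. For every $n$ in the dense set,
\[
\nu(\ip{n,\delta}\ge\tau)\le p_*+e^{1-d\tau^2}
\]
for all rational $\tau>0$, and hence for all $\tau>0$. Since $\|\delta\|\le2$, integrating the tail gives $\E_\nu(\ip{n,\delta})_+^j\le2^jp_*+Cd^{-j/2}\le Cd^{-j/2}$ for $j\le20$. By continuity this holds for all unit vectors $n$. Applying it to $\pm\xi/\|\xi\|$ proves the second claim.
\end{proof}

Now fix a round in which the adversary has not stopped, and condition on the transcript after that round's refinement. Let $U(x)=\E(\ip{w,x}-\sqrt d)_+$. For a given $\theta$, the mean of $Z(x)$ is
\[
\Phi_\theta(x)=L\,\E H(x)-\frac{\ip{\delta,\xi}}d+d^2U(x).
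\]
We compare it with the function $\bar\Phi(x)=r^2/4+d^2U(x)$, which does not depend on $\theta$. Define
\[
\Delta_\theta(x)=\Phi_\theta(x)-\bar\Phi(x),\qquad G(x)=\E_\nu\big[\Phi_\theta(x)-\Phi_\theta(\theta)\big].
\]
The conditional expected regret of playing $x$ in this round is $\kappa G(x)/2$.

\begin{lemma}\label{lem:ratio}
For every $x\in\K$, we have $G(x)\ge c/d$ and $\E_\nu\Delta_\theta(x)^2\le C\,G(x)/d^3$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Delta}
\E_\nu\Delta_\theta(x)^2\le\frac C{d^3}\Big(r^2+\frac{r^4}d+\frac1d\Big).
\end{equation}
If $r=0$ then $\Delta_\theta(x)=0$, so let $r>0$. Since $|s|\le|\ip{\delta,\xi}|/r_0$, \eqref{eq:moments} gives $\E_\nu|s|^j\le C(r/\sqrt d)^j$ for $j\le20$.

On the event $|s|\le\rho$ we have $\rho^2\ge r^2/2$. By Lemma~\ref{lem:wall}, this event contributes at most $C(r^2/d^3+r^4/d^4)$ to the second moment of $L\,\E H(x)-r^2/4$.

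The complementary event is $s^2>r^2/2$. By Markov's inequality with $j=20$, it has probability at most $Cd^{-10}$. Both $L\,\E H(x)$ and $r^2/4$ lie in $[0,L^2]$, so this event contributes at most $CL^4d^{-10}\le Cd^{-4}$.

The linear term $\ip{\delta,\xi}/d$ has second moment at most $Cr^2/d^3$. This proves \eqref{eq:Delta}.

Next we bound the comparator's loss. We have $U(\theta)=0$, because $\|\theta\|\le1$. If $\|\delta\|>r_0$, then $H(\theta)=0$ and $\Phi_\theta(\theta)=-\|\delta\|^2/d$. Otherwise $v=0$ and $\Phi_\theta(\theta)\le\|\delta\|^2/4\le1$. By \eqref{eq:moments},
\[
\E_\nu\Phi_\theta(\theta)\le p_*-(1-p_*)r_0^2/d\le-r_0^2/(2d).
\]
Since $r/\sqrt d\le r^2+1/d$, \eqref{eq:Delta} implies $|\E_\nu\Delta_\theta(x)|\le(C/d)(r^2+1/d)$. For $d\ge d_0$ it follows that
\begin{equation}\label{eq:G}
G(x)\ge\frac{r^2}4+d^2U(x)+\frac{r_0^2}{2d}-\frac Cd\Big(r^2+\frac1d\Big)\ge c\Big(r^2+\frac1d+d^2U(x)\Big).
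\end{equation}

It remains to compare $r^4/d$ with the right side of \eqref{eq:G}. If $\|x\|\le4\sqrt d$, then $r\le5\sqrt d$ and $r^4/d\le25r^2$. If $\|x\|>4\sqrt d$, then \eqref{eq:sphere} gives
\[
U(x)\ge\frac{\|x\|}{2\sqrt3}-\sqrt d\ge\frac{\|x\|}{30}.
\]
In this case $r\le2\|x\|\le2d$, so $r^4/d\le16d^2\|x\|\le480d^2U(x)$. In both cases, \eqref{eq:Delta} and \eqref{eq:G} give the lemma.
\end{proof}

\begin{lemma}\label{lem:info}
There is a universal constant $C_1$ such that the information of the entry $(X_t,Y_t)$ is at most $C_1\kappa^2G(X_t)/d^3$.
\end{lemma}

\begin{proof}
The action $x=X_t$ is determined by the earlier entries. Given $\theta$, the observation has density
\[
k_\theta(y)=\tfrac12+\tfrac12\,\E\,q\big(y-\tfrac14-\kappa Z(x)\big),\qquad y\in[0,1].
\]
Let $\bar k(y)=\frac12+\frac12q(y-\frac14-\kappa\bar\Phi(x))$. Since $0\le\bar\Phi\le M$, this is also a density on $[0,1]$. It is at least $1/2$ and does not depend on $\theta$.

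Expand $q$ to first order around $y-1/4$ in both densities. As $\E Z(x)=\Phi_\theta(x)$, we get
\[
|k_\theta(y)-\bar k(y)|\le C\big(\kappa|\Delta_\theta(x)|+\kappa^2M^2\big).
\]
Mutual information is at most the average Kullback--Leibler divergence to any fixed density, and that divergence is at most the $\chi^2$ divergence. So the information is at most
\[
\E_\nu\int_0^1\frac{(k_\theta-\bar k)^2}{\bar k}\le C\kappa^2\big(\E_\nu\Delta_\theta(x)^2+\kappa^2M^4\big).
\]
Finally, $\kappa^2M^4\le Cd^{-18}d^{14}=Cd^{-4}$. By Lemma~\ref{lem:ratio}, both terms in the bracket are at most $CG(x)/d^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
Let $G_t=G(X_t)$ if the adversary has not stopped when round $t$ is played, and let $G_t=0$ otherwise. Then
\[
\bar R=\frac\kappa2\sum_{t=1}^T\E G_t .
\]
By Lemma~\ref{lem:info}, the observations have expected total information at most $2C_1\kappa\bar R/d^3$. If this exceeds $d$, then
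\[
\bar R\ge\frac{d^4}{2C_1\kappa}=\frac{d^{3/2}\sqrt T}{2C_1},
\]
and we are done.

Otherwise, by Lemma~\ref{lem:refine}, the mutual information between $\theta$ and the whole transcript is at most $3d$. Let $\hat\mu$ be the center used in the question that stopped the adversary, and let $\hat\mu=0$ if it never stops. This is a function of the transcript.

The event $\|\theta-\hat\mu\|\le r_0$ has probability at least $\mathbb P(\text{stop})$. If $\theta$ were independent of the transcript, it would have probability at most $r_0^d=e^{-8d}$. The data processing inequality applied to this event gives
\[
8d\ \mathbb P(\text{stop})\le3d+\log2 ,
\]
so $\mathbb P(\text{stop})\le1/2$. Lemma~\ref{lem:ratio} now gives $\E G_t\ge c/(2d)$ for every $t$. Therefore
\[
\bar R\ge\frac{c\,\kappa T}{4d}=\frac c4\,d^{3/2}\sqrt T .\qedhere
\]
\end{proof}

\end{document}
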